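\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}
\newtheorem{conj}[lem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Optimal Group-Level DP for Convex Optimization\\ via Gradient Deduplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To protect every group of $k$ examples, private gradient descent multiplies its noise by $k$. We give a variant that protects every group, for any loss, with a factor as small as $O(\sqrt k)$ when gradients are weakly correlated. For stochastic convex optimization with subgaussian gradients, we determine the optimal group-private rate up to logarithmic factors. Our variant attains it when $k\le\sqrt r$, where $r$ is the effective dimension of the gradients. Beyond $\sqrt r$ a computational gap opens. Under the bipartite planted clique conjecture, the variant is essentially optimal among polynomial-time algorithms, in a range that includes the sample size at which group privacy becomes free.
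\end{abstract}

\section{Introduction}

Let $D$ be a dataset of $n$ examples and $\ell(\theta;x)$ a loss, with $\theta$ in the unit ball of $\mathbb R^d$. Write $g(\theta;x)$ for a (sub)gradient clipped to norm $L$, and $\Pi$ for projection onto the ball. Noisy gradient descent starts at $\theta_0=0$ and performs $T$ updates
\begin{equation}\label{eq:gd}
\theta_t=\Pi\Big(\theta_{t-1}-\frac\eta n\,y_t\Big),\qquad y_t=\sum_{x\in D}g(\theta_{t-1};x)+\xi_t,\qquad \xi_t\sim N(0,\nu^2\mathbb I).
\end{equation}
We want $(\eps,\delta)$-DP for \emph{every} group of at most $k$ examples. This is the guarantee needed when one person may contribute several examples and we do not know which ones. The generic way to obtain it is the following lemma.

\begin{lem}[Lemma 2.2 in \cite{Vad17}]\label{lem:vadhan}
Example-level $(\eps,\delta)$-DP implies $(k\eps,ke^{k\eps}\delta)$-DP for groups of size $k$.
\end{lem}

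Ganesh \cite{Gan24} replaced this lemma by exact group-level accounting for DP-SGD, and found numerically that $\eps$ still grows about linearly in $k$. For \eqref{eq:gd}, the required noise is exactly proportional to $kL$. Since the accounting is tight, any further gain has to come from a different algorithm. The worst case in \cite{Gan24} consists of $k$ identical gradients, whereas $k$ independent high-dimensional gradients typically sum to a vector of norm about $L\sqrt k$. We ask how much of this saving a learner can keep while remaining private on all datasets.

\begin{defn}\label{def:problem}
An \textbf{$(L,s)$-problem} is a convex loss with subgradients of norm at most $L$, together with a distribution $P$ on examples, such that for all $\theta$, all unit vectors $u$ and all $y>0$,
\[\Pr_{x\sim P}\big[|\ip u{g(\theta;x)}|>y\big]\le 2e^{-y^2/2s^2}.\]
Its \textbf{effective dimension} is $r=L^2/s^2$, and we assume $1\le r\le d$. With $f(\theta)=\E_{x\sim P}\,\ell(\theta;x)$, the \textbf{risk} of an algorithm that outputs $\hat\theta$ on $D\sim P^n$ is $\E f(\hat\theta)-\min f$.
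\end{defn}

The algorithm knows $\ell,L,s$, but not $P$. No smoothness is assumed. Logistic regression and SVMs with $s$-subgaussian features of norm at most $L$ are examples, and every $L$-Lipschitz convex problem is an $(L,L)$-problem. Our main result is the following.

\begin{thm}\label{thm:main}
Fix $\eps\in(0,1]$ and $\delta=n^{-C}$ with $C\ge2$. Let $n,d$ be sufficiently large and $k\le n$. Consider algorithms that are $(\eps,\delta)$-DP for groups of size $k$.
\begin{enumerate}
\item The optimal worst-case risk on $(L,s)$-problems is
\[\tilde\Theta\Big(\min\Big\{s,\ \frac L{\sqrt n}+\frac{\sqrt d}{n}\big(L\sqrt k+ks\big)\Big\}\Big).\]
\item A polynomial-time algorithm has risk
\[\tilde O\Big(\min\Big\{s,\ \frac L{\sqrt n}+\frac{\sqrt d}{n}\big(L\sqrt k+k\sqrt{Ls}\big)\Big\}\Big).\]
By part 1, this is optimal for $k\le\sqrt r$.
\item Assume the bipartite planted clique conjecture. Let $\sqrt r\le k\le\sqrt{nr/d}$ and $n\le\mathrm{poly}(r)$. For any fixed $\gamma>0$, polynomial-time algorithms have worst-case risk
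\[\Omega\Big(\min\Big\{s\sqrt{r/d},\ r^{-\gamma}\cdot\frac{\sqrt d}{n}\,k\sqrt{Ls}\Big\}\Big).\]
\end{enumerate}
\end{thm}

In comparison, every algorithm certified through Lemma \ref{lem:vadhan} has worst-case risk $\Omega(\min\{s,kL\sqrt d/n\})$ (apply Theorem \ref{thm:lower} with group size $1$ and parameter $\eps/k$). Thus the sample size at which the cost of privacy falls below the non-private risk $L/\sqrt n$ has three different values:
\begin{center}
\begin{tabular}{ccc}
\toprule
Lemma \ref{lem:vadhan}, or \eqref{eq:gd} with exact accounting & Polynomial time & Unbounded time\\
\midrule
$k^2d$ & $kd+k^2d/\sqrt r$ & $kd+k^2d/r$\\
\bottomrule
\end{tabular}
\end{center}
For $k\ge\sqrt r$ the middle value lies in the range of part 3. So under the conjecture, it is tight up to $r^{o(1)}$ for all $k$ and $d$ polynomial in $r$.

The term $L\sqrt{dk}/n$ is known from user-level optimization \cite{LSA21,GKK23,AL24}. Those algorithms are given a partition into users and protect only its parts. We know of no earlier improvement on the linear cost for convex optimization when all groups are protected. Square-root growth of the group privacy loss does hold in the local model \cite{BNS18}, and deduplication reduces leakage empirically \cite{KWR22}. FriendlyCore \cite{TCK22} also filters by a pairwise test, but it removes points that are far from the others. Computational gaps caused by privacy are known for sparse estimation \cite{GH22} and Bayesian estimation \cite{CDMM26}.

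Section \ref{sec:prelim} collects background and outlines the proofs. Section \ref{sec:upper} gives the two algorithms; the privacy and noise guarantees of the efficient one also hold for non-convex losses. Section \ref{sec:tight} proves the lower bounds.

\section{Group-Level Privacy}\label{sec:prelim}

\subsection{Definitions and Lemmas}

Datasets are multisets of at most $n$ examples. The example domain is finite, and no bound depends on its size. Norms are Euclidean, and $\eps\le1$ throughout. Two distributions are \emph{$(\eps,\delta)$-close} if each gives every event at most $e^\eps$ times its probability under the other, plus $\delta$.

\begin{defn}
Let $\dist(D,D')=\max\{|D\setminus D'|,|D'\setminus D|\}$, which is a metric. A mechanism is \textbf{$(k,\eps,\delta)$-DP} if its output distributions on $D,D'$ are $(\eps,\delta)$-close whenever $\dist(D,D')\le k$.
\end{defn}

Up to constant factors in $\eps$ and $\delta$, this is the add-or-remove notion of \cite{Gan24}. We use three standard facts.

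\begin{lem}\label{lem:gauss}
Consider two adaptive processes that each emit $T$ messages. Suppose that, given any history, the two laws of the next message are mixtures, with the same weights, of pairs $N(a,\nu^2\mathbb I),N(a',\nu^2\mathbb I)$ with $\|a-a'\|\le\Delta$. Let $\sigma(\eps,\delta)=2\sqrt{T\ln(2/\delta)}/\eps$. If $\nu\ge\Delta\,\sigma(\eps,\delta)$, the transcripts are $(\eps,\delta)$-close.
\end{lem}
\begin{proof}
By convexity of the hockey-stick divergence \cite[Lemma 3.2]{Gan24}, the pair $N(0,\nu^2),N(\Delta,\nu^2)$ dominates each round. Dominating pairs compose adaptively \cite[Theorem 10]{ZDW22}. The result is a Gaussian mechanism of sensitivity $\Delta\sqrt T$, to which \cite[Theorem A.1]{DR14} applies.
\end{proof}

\begin{lem}\label{lem:mean}
If $Z,Z'\in[-b,b]$ have $(\eps,\delta)$-close laws, then $|\E Z-\E Z'|\le2\eps\,\E|Z'|+2b\delta$.
\end{lem}
\begin{proof}
Integrating tail probabilities gives $e^{-\eps}\E Z'_\pm-b\delta\le\E Z_\pm\le e^\eps\E Z'_\pm+b\delta$ for the positive and negative parts. Now use $e^\eps-1\le2\eps$.
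\end{proof}

\begin{lem}[following \cite{BFGT20}]\label{lem:gd}
On an $(L,s)$-problem, run \eqref{eq:gd} with $T=n^2$ and output the average $\bar\theta$ of $\theta_0,\dots,\theta_{T-1}$. For a suitable $\eta$, the risk is at most $4L/\sqrt n+\nu\sqrt d/(n\sqrt T)$.
\end{lem}
\begin{proof}
The usual analysis of projected SGD bounds the expected excess empirical loss by $\frac1{2\eta T}+\frac\eta2(L^2+d\nu^2/n^2)$.

Now replace one example and reuse the noise. By monotonicity of subgradients, the distance $u_t$ between the two runs satisfies $u_t^2\le u_{t-1}^2+4\eta Lu_{t-1}/n+4\eta^2L^2$. Hence $\max_tu_t\le4\eta LT/n+2\eta L\sqrt T=6\eta Ln$. By uniform stability, the expected generalization gap of $\bar\theta$ is at most $6\eta L^2n$. The risk is therefore at most $\frac1{2\eta T}+\frac{\eta T}2\big(\frac{13L^2}n+\frac{d\nu^2}{n^2T}\big)$, and we optimize $\eta$.
\end{proof}

Outputting $0$ has risk at most $\|\E g(0;x)\|\le3s$. This accounts for the minimum with $s$ in the upper bounds.

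\subsection{High-Level Strategy}

\begin{enumerate}
\item If gradients have pairwise inner products at most $\tau$, any $k$ of them sum to norm at most $L\sqrt k+k\sqrt\tau$. We enforce this condition by discarding gradients. The danger is that one new example changes which of the others are discarded. A random greedy rule changes only one decision on average.
\item Independent gradients pass this test with $\tau=\tilde O(Ls)$. In fact their $k$-wise sums obey the better bound $\tilde O(L\sqrt k+ks)$, which an unbounded algorithm can exploit.
\item An efficient algorithm cannot exploit it. We plant a slightly aligned group and retain each member with probability $u$. Unless the algorithm can be used to detect the group, its mean response is nearly a constant-degree polynomial in $u$. Privacy bounds the values of this polynomial, and hence its slope at $0$. Accuracy forces that slope to be large.
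\end{enumerate}

\section{Reducing the Group Sensitivity of Gradient Descent}\label{sec:upper}

\subsection{Gradient Deduplication}

Given a graph $G$ with ordered vertices, let $I(G)$ be its greedy independent set: scan the vertices in order, and keep a vertex if none of its neighbors has been kept. Fix $\tau\ge0$ and $M=\lceil2n^2\ln(2T/\delta)\rceil$. \emph{Deduplicated gradient descent} is \eqref{eq:gd} with $y_t$ computed as follows.
\begin{enumerate}
\item Form the graph on $D$ that joins $x,x'$ when $\ip{g(\theta_{t-1};x)}{g(\theta_{t-1};x')}>\tau$.
\item Compute its greedy independent sets $I_1,\dots,I_M$ under independent uniformly random orders.
\item Set $y_t=F(D)+\xi_t$, where $F(D)=\frac1M\sum_{j=1}^M\sum_{x\in I_j}g(\theta_{t-1};x)$.
\end{enumerate}

\begin{thm}\label{thm:dedup}
Let $k\ge2$, $\Delta=3(L\sqrt k+k\sqrt\tau)$ and $\nu=\Delta\,\sigma(\eps,\delta/2)$. The following hold for any loss, convex or not.
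\begin{enumerate}
\item Releasing all iterates of deduplicated gradient descent is $(k,\eps,\delta)$-DP.
\item Suppose $\Pr_{x,x'\sim P}[\ip{g(\theta;x)}{g(\theta;x')}>\tau]\le\delta$ for each fixed $\theta$. On $D\sim P^n$, with probability at least $1-2Tn^2\delta$, the iterates equal those of \eqref{eq:gd} run with the same noise.
\end{enumerate}
\end{thm}

\begin{proof}
We use a stability property of the greedy rule due to Censor-Hillel, Haramaty and Karnin \cite{CHK16}, for which we include a short proof.

\begin{lem}\label{lem:greedy}
For any graph $G$ and vertex $v$, under a uniformly random order, $\E|I(G)\triangle I(G-v)|\le1$.
\end{lem}
\begin{proof}
Induct on the number $N$ of vertices, and condition on the first vertex $u$.

If $u=v$, then $I(G)$ consists of $v$ and the greedy set of a graph obtained from $G-v$ by $\deg v$ deletions. By induction and the triangle inequality, the expected difference is at most $1+\deg v$.

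If $u$ is a neighbor of $v$, both scans keep $u$ and continue on the same graph, so the difference is $0$. For any other $u$, both keep $u$ and continue on smaller graphs that differ only in $v$, so the expected difference is at most $1$.

The average is at most $\big((1+\deg v)+(N-1-\deg v)\big)/N=1$.
\end{proof}

Fix $D,D'$ with $\dist(D,D')\le k$, and fix $\theta_{t-1}$. Couple the orders by restricting uniform orders on $D\cup D'$. Let $I_j,I_j'$ be the resulting sets and $N_j=|I_j\triangle I_j'|\in[0,2n]$. Passing from $D$ to $D'$ takes at most $2k$ single-vertex changes, so $\E N_j\le2k$. By Hoeffding's inequality, the average of the $N_j$ exceeds $3k$ with probability at most $\delta/2T$.

The sets $I_j\setminus I_j'$ and $I_j'\setminus I_j$ are both independent. The gradients of an independent set of size $a$ have a sum of squared norm at most $aL^2+a^2\tau$. Thus, outside the exceptional event, concavity gives
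\[\|F(D)-F(D')\|\le\frac1M\sum_j\big(L\sqrt{2N_j}+N_j\sqrt\tau\big)\le L\sqrt{6k}+3k\sqrt\tau\le\Delta.\]
Modify the run on $D'$ to use $F(D)$ in any round where this bound fails. This changes the transcript by at most $\delta/2$ in total variation. By Lemma \ref{lem:gauss}, the modified transcript is $(\eps,\delta/2)$-close to the transcript on $D$. So every event has probability under $D'$ at most $e^\eps$ times its probability under $D$, plus $\delta$. Exchanging $D$ and $D'$ proves part 1.

For part 2, fix a round $t$ and two examples $x_i,x_j$. If we run the algorithm with these two examples resampled, then $\theta_{t-1}$ is independent of them. In that run, $\ip{g(\theta_{t-1};x_i)}{g(\theta_{t-1};x_j)}>\tau$ has probability at most $\delta$. By part 1, it has probability at most $(e+1)\delta$ in the true run. A union bound shows that, except with probability $2Tn^2\delta$, no round has an edge. In that case nothing is discarded.
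\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
We may assume $k\ge2$ and $\delta\le n^{-5}$. Take $T=n^2$ and $\tau=Ls\sqrt{2\ln(2/\delta)}$. Conditioning on $x'$ in Definition \ref{def:problem} verifies the hypothesis of Theorem \ref{thm:dedup}, part 2. Its failure event adds at most $4L/n$ to the risk. Lemma \ref{lem:gd} then gives risk $\tilde O\big(L/\sqrt n+\sqrt d(L\sqrt k+k\sqrt{Ls})/(n\eps)\big)$.
\end{proof}

\subsection{Unbounded Computation}

\begin{thm}\label{thm:unbounded}
Let $\delta_1=\min\{\delta/10,1/n\}$ and $\kappa=\lceil2k+8k\ln(1/\delta_1)/\eps\rceil$. There is a $(k,\eps,\delta)$-DP algorithm whose risk on $(L,s)$-problems is $\tilde O\big(L/\sqrt n+\sqrt d(L\sqrt\kappa+\kappa s)/(n\eps)\big)$.
\end{thm}

This gives the upper bound in Theorem \ref{thm:main}, part 1. We show that, on a random dataset, \eqref{eq:gd} already hides the removal of every small group at this noise level. We then apply propose-test-release \cite{DL09} to this deletion property, an idea used for user-level DP in \cite{GKK23}.

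\begin{proof}
Let $T=n^2$, $\Lambda=\ln(n(n+1)T/\delta_1)$ and $\phi=L\sqrt\kappa+4s\kappa\sqrt{\Lambda+2}$.

\begin{lem}\label{lem:sum}
For fixed $\theta$, the gradients of at most $\kappa$ independent examples have a sum of norm at most $\phi$, except with probability $e^{-\kappa\Lambda}$.
\end{lem}
\begin{proof}
Let $V_j$ be the partial sums and $B=\max_j\|V_j\|$. Let $\zeta_j$ be the component of the $j$th gradient in the direction of $V_{j-1}$, with $\zeta_j=0$ if $V_{j-1}=0$. Expanding squares gives $B^2\le\kappa L^2+2B\sum_j|\zeta_j|$, so $B\le L\sqrt\kappa+2\sum_j|\zeta_j|$.

Conditionally on the past, Definition \ref{def:problem} gives $\E e^{\zeta_j^2/4s^2}\le3$. By Markov's inequality, $\sum_j\zeta_j^2\le4s^2\kappa(\Lambda+2)$ except with probability $e^{-\kappa\Lambda}$. Cauchy--Schwarz completes the proof.
\end{proof}

Let $Q_D$ be the law of $(y_1,\dots,y_T)$ in \eqref{eq:gd} with $\nu=\phi\,\sigma(\eps/4,\delta_1)$, keeping the factor $\eta/n$ fixed for datasets of all sizes. Call $D$ \emph{stable} if $Q_D$ and $Q_{D\setminus U}$ are $(\eps/4,4\delta_1)$-close for every $U\subseteq D$ with $|U|\le\kappa$. The empty dataset is stable.

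We claim that $D\sim P^n$ is stable with probability at least $1-1/n$. Let $E_U$ be the set of transcripts along which $\|\sum_{x\in U}g(\theta_t;x)\|>\phi$ for some $t<T$. For a fixed set $U$ of sample positions, the run on $D\setminus U$ is independent of the examples in $U$. Lemma \ref{lem:sum} therefore gives $\E_D\,Q_{D\setminus U}(E_U)\le Te^{-\kappa\Lambda}$. There are at most $(n+1)^\kappa$ choices of $U$. By Markov's inequality and a union bound, with probability at least $1-1/n$ we have $Q_{D\setminus U}(E_U)\le\delta_1$ for all of them.

Fix such a $D$ and any $U$. Let $Q'$ be the law of the run on $D$ in which the total contribution of $U$ is clipped to norm $\phi$ in every round. By Lemma \ref{lem:gauss}, $Q'$ and $Q_{D\setminus U}$ are $(\eps/4,\delta_1)$-close, so $Q'(E_U)\le2.3\delta_1$. The densities of $Q'$ and $Q_D$ agree outside $E_U$, so their total variation distance is at most $2.3\delta_1$. Since $1+2.3e^{1/4}<4$, the claim follows.

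We now give the algorithm. Let $h(D)$ be the distance from $D$ to the set of stable datasets, and let $h_0=2k\ln(1/\delta_1)/\eps$. If $h(D)+\mathrm{Lap}(2k/\eps)>h_0$, output $0$. Otherwise run \eqref{eq:gd} on a stable dataset nearest to $D$, and output $\bar\theta$.

For privacy, let $\dist(D,D')\le k$. If $h(D),h(D')\ge2h_0$, both runs output $0$ except with probability $\delta_1$. Otherwise the two chosen stable datasets are at distance at most $4h_0+2k\le\kappa$. Comparing each with their intersection shows that their transcripts are $(\eps/2,10\delta_1)$-close. The outcomes of the test are $(\eps/2,0)$-close, so the algorithm is $(k,\eps,\delta)$-DP.

With probability at least $1-2/n$, the random dataset is stable and passes the test. Lemma \ref{lem:gd} then gives the risk bound.
\end{proof}

\section{Tightness}\label{sec:tight}

\subsection{Hard Instances}\label{sec:instances}

All our lower bounds use the loss
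\begin{equation}\label{eq:loss}
\ell(\theta;x)=\tfrac\lambda2\|\theta\|^2-\ip\theta x.
\end{equation}
If $\|\E x\|\le\lambda$, the excess population loss of $\theta$ is $\frac\lambda2\|\theta-\E x/\lambda\|^2$.

Split the coordinates into $m$ blocks of width $w=d/m$. For $\mu\in[-\beta,\beta]^d$, define $P_\mu$ as follows. Choose a uniformly random block, and draw independent signs $z_a$ with means $\mu_a$ for its coordinates $a$. Set $x_a=\rho z_a$ on that block and $x_a=0$ elsewhere. We take $\lambda=\rho\beta\sqrt d/m$, so the minimizer is $\mu/(\beta\sqrt d)$. We require
\begin{equation}\label{eq:valid}
\beta\le1/2,\qquad\rho\le s/2,\qquad\rho\sqrt w\le L/2,\qquad\rho\beta\sqrt w\le s/4.
\end{equation}
These conditions give an $(L,s)$-problem. Gradients have norm at most $\lambda+\rho\sqrt w\le L$. Given the block, $\ip ug$ is a constant of size at most $s/2$ plus a centered $\rho$-subgaussian variable. This gives the required tail bound for $y>s$, and the bound is trivial for $y\le s$.

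Draw the coordinates of $\mu$ independently with density $\pi(y)\propto(\beta^2-y^2)^2$. Its Fisher information is $\int(\pi')^2/\pi=10/\beta^2$. For an estimator $\hat\mu\in[-\beta,\beta]^d$, let $W=\hat\mu-\mu$, and call the estimator \emph{accurate} if $\E\|W\|^2\le\beta^2d/40$. An algorithm with risk at most $\lambda/80$ for every $\mu$ yields an accurate estimator: truncate the coordinates of $\beta\sqrt d\,\hat\theta$ to $[-\beta,\beta]$.

The score $S(x)=\nabla_\mu\ln P_\mu(x)$ is supported on the block of $x$, where $S_a=z_a/(1+z_a\mu_a)$. Given $\mu$ and the block, these entries are independent and centered, with $|S_a|\le2$ and variance at most $4/3$. We use the following version of the fingerprinting lemma \cite{BUV14,DSSUV15}.

\begin{lem}\label{lem:finger}
An accurate estimator satisfies $\E\ip W{\sum_{i=1}^nS(x_i)}\ge d/2$.
\end{lem}
\begin{proof}
We have $\E[W_a\sum_iS_a(x_i)\mid\mu]=\partial_a\E[\hat\mu_a\mid\mu]=1+\partial_a\E[W_a\mid\mu]$. Integrating by parts, the last term has mean $-\E[W_a\,\pi'(\mu_a)/\pi(\mu_a)]\ge-\sqrt{10\,\E W_a^2}/\beta$. Summing over $a$ gives at least $d-\sqrt{10d\,\E\|W\|^2}/\beta\ge d/2$.
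\end{proof}

\subsection{Arbitrary Algorithms}

\begin{thm}\label{thm:lower}
Let $n,d\ge10^6$, $k\le n$ and $\delta\le1/(32n)$. There is a loss on which every $(k,\eps,\delta)$-DP algorithm has, for some $(L,s)$-problem, risk
\[\Omega\Big(\min\Big\{s,\ \frac L{\sqrt n}+\frac{\sqrt d}{n\eps}\Big(L\sqrt k+\frac{ks}{\sqrt{\ln(32n)}}\Big)\Big\}\Big).\]
\end{thm}

This completes part 1 of Theorem \ref{thm:main}.

\begin{proof}
We first show that for $m=1$, any $n\ge k$ and any $\delta\le1/(16n)$, an accurate $(k,\eps,\delta)$-DP estimator requires
\begin{equation}\label{eq:beta}
\beta>\beta_0:=\max\Big\{\frac1{\sqrt n},\ \frac{\sqrt{kd}}{2n\eps}\Big\}.
\end{equation}
Lemma \ref{lem:finger} and Cauchy--Schwarz give $d/2\le\beta d\sqrt{n/30}$, which implies the first bound.

For the second, let $V=\sum_{i\le k}S(x_i)$. By symmetry, $\E\ip WV\ge kd/2n$. Let $W'$ be the error after resampling the first $k$ examples. Given $\mu$, it is independent of $V$, so $\E\ip{W'}V=0$ and $\E\ip{W'}V^2\le\beta^2kd/30$. Both inner products are at most $2kd$ in absolute value. Apply Lemma \ref{lem:mean} conditionally on $\mu$ and the two datasets, and average:
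\[\frac{kd}{2n}\le2\eps\beta\sqrt{kd/30}+4kd\delta.\]
This proves \eqref{eq:beta}.

Now take $\rho=L/(2\sqrt d)$ and $\beta=\min\{s/2L,\beta_0\}$, which satisfy \eqref{eq:valid}. No private estimator is accurate, so the risk exceeds $\lambda/80=L\beta/160$ for some $\mu$. This gives the terms involving $L$. It also gives the remaining term if $k<\ln(32n)$, because $s\le L$.

For $k\ge\ln(32n)$ we use padding and resampling, as in \cite{BST14,BFTT19}. Let
\[n_0=\min\{n,\lfloor\sqrt d/\eps\rfloor\}\ge1000,\qquad p=\min\{1/n_0,\ k/8n\},\qquad\lambda=pn_0s/4.\]
Given $z_1,\dots,z_{n_0}\in\{\pm1\}^d$, let $P$ put mass $p$ on each $sz_j/(4\sqrt d)$ and the remaining mass on $0$. The gradients of \eqref{eq:loss} have norm at most $s/2$, so this is an $(L,s)$-problem. Its minimizer is $\bar z/\sqrt d$, where $\bar z$ is the average of the $z_j$.

Run the algorithm on $n$ draws from $P$. A given index $j$ is drawn more than $k$ times with probability at most $(enp/k)^k\le e^{-k}$. As a function of the $z_j$, the output is therefore $(1,\eps,1/(16n))$-DP.

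Suppose the risk is always at most $\lambda/2000$. Then $\E\|\sqrt d\,\hat\theta-\bar z\|^2\le d/1000$. When the $z_j$ are independent with mean $\mu$, also $\E\|\bar z-\mu\|^2\le d/1000$. So we obtain an accurate estimator for $\beta=1/2$ from $n_0\le\sqrt d/\eps$ samples, contradicting \eqref{eq:beta} with group size $1$. Hence the worst-case risk exceeds $\lambda/2000=\Omega(s\min\{1,k\sqrt d/(n\eps)\})$.
\end{proof}

\subsection{Polynomial-Time Algorithms}

The bipartite planted clique problem asks us to distinguish two distributions on $\{\pm1\}^{N\times r}$. The \emph{null} matrix is uniform. In the \emph{planted} matrix, a uniformly random $K\times h$ submatrix of a uniform matrix is set to $+1$.

\begin{conj}[Conjecture 2.3 in \cite{BB20}]\label{conj:bpc}
If $N$ and $r$ are polynomial in one another, $K=o(\sqrt N)$ and $h=o(\sqrt r)$, then no randomized polynomial-time test has both error probabilities tending to $0$.
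\end{conj}

Below, $r\to\infty$ and the other parameters are efficiently computable functions of $r$. We take $r$ to be an integer dividing $d$. Otherwise one rounds $r$ down and ignores at most half of the coordinates, which affects only constants.

\begin{thm}\label{thm:hard}
Fix $C\ge1$ and $\gamma\in(0,1/10)$. Suppose that $\sqrt r\le k\le\sqrt{nr/d}$, $n\le r^C$, $\eps\ge n^{-1/2}$ and $\delta\le1/n$. Under Conjecture \ref{conj:bpc}, no polynomial-time $(k,\eps,\delta)$-DP algorithm has risk at most
\[\frac1{320}\min\Big\{s\sqrt{r/d},\ r^{-3\gamma}\,\frac{k\sqrt{Lsd}}{n\eps}\Big\}\]
on all $(L,s)$-problems for all large $r$.
\end{thm}

This is part 3 of Theorem \ref{thm:main}. The idea of suppressing high-degree terms by resampling, and removing the low-degree terms, comes from Nagda and Raghavendra \cite{NR25}. We remove the low-degree terms by interpolation, which lets privacy control them without our having to compute them.

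\begin{proof}
Suppose that such an algorithm exists, and let $r$ be large. In Section \ref{sec:instances}, take $w=r$, $m=d/r$ and $\rho=s/4$. With $n'=n/m$, take
\[\beta=\min\{r^{-1/2},\ kr^{1/4-3\gamma}/(n'\eps)\}.\]
Then \eqref{eq:valid} holds and the assumed risk bound equals $\lambda/80$, so we have an accurate private estimator. Note that $r\le k^2\le n'\le n$. We will solve the planted problem with
\[N=\lceil2n'\rceil,\qquad K=\lfloor kr^{-\gamma}\rfloor,\qquad h=\lfloor r^{1/2-\gamma}\rfloor,\]
which satisfy the hypotheses of Conjecture \ref{conj:bpc}.

\paragraph{From a matrix to a dataset.}
Given the input $X$, form $X'$ by independently replacing each entry with a fresh sign with probability $1/2$. Then form $Y$ by randomly permuting the rows and columns of $X'$ and multiplying each column by a random sign.

In the null case $Y$ is uniform. In the planted case there are a uniform set of $K$ rows and an independent uniform vector $v\in\{0,\pm1\}^r$ with $h$ nonzero entries. Given these, the entries of $Y$ are independent. The planted rows have mean $v/2$, and the other rows have mean $0$.

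Define a randomized procedure $R(Y)$ with output in $[-2,2]^r$:
\begin{enumerate}
\item Draw $\mu$, a uniform block $b$, and independent uniform blocks for $n$ examples.
\item For $i\le N$, give the $i$th example in block $b$, if it exists, independent signs with means $\mu_a+Y_{ia}/2$. Here the coordinates of block $b$ are identified with the columns of $Y$. Draw all other signs with means $\mu_a$.
\item Run the estimator, and output the restriction of $W/\beta$ to block $b$.
\end{enumerate}
If $Y$ is uniform, the dataset has law $P_\mu^n$ and is independent of $b$.

For $u\in[0,1]$, form $Y^{(u)}$ by keeping each row of $Y$ independently with probability $u$ and replacing the others by uniform rows. Define
\[\Psi_u(Y)=\E[R(Y^{(u)})\mid Y],\qquad G(u)=\E_{\rm planted}\ip{\Psi_u(Y)}v.\]
Conditioning on the number of planted rows kept gives
\[G(u)=\sum_{j=0}^K\Pr[\mathrm{Binom}(K,u)=j]\;c_j,\]
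where the $c_j$ do not depend on $u$, and $c_0=0$.

\paragraph{Privacy bounds every $c_j$.}
Resample the at most $K\le k$ examples generated from planted rows. The resulting output $R'$ is independent of $v$. Hence $\E\ip{R'}v=0$ and $\E\ip{R'}v^2\le4h$. Both $\ip Rv$ and $\ip{R'}v$ lie in $[-2h,2h]$. Lemma \ref{lem:mean} and $\delta\sqrt h\le\eps$ give
\begin{equation}\label{eq:cj}
|c_j|\le4\eps\sqrt h+4h\delta\le A:=8\eps\sqrt h.
\end{equation}
In particular, $|G(u)|\le A$ for all $u$.

\paragraph{Accuracy makes $c_1$ large.}
If exactly one planted row is kept, its index is uniform in $[N]$. An example generated from it has signs with means $\mu_a+v_a/4$. Its likelihood ratio against a null example in block $b$ is $\prod_a(1+v_aS_a/4)$. The nonzero entries of $v$ are independent signs, so
\[\E_v\Big[v\prod_a(1+v_aS_a/4)\Big]=\frac h{4r}S.\]
Therefore
\[c_1=\frac h{4rN\beta}\;\E_{\rm null}\sum_x\ip W{S(x)},\]
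where the sum is over the first $N$ examples in block $b$, or all of them if there are fewer.

If the sum covered all examples in block $b$, its expectation would be at least $d/2m=r/2$ by Lemma \ref{lem:finger}. The block has more than $N$ examples with probability at most $e^{-n'/3}$. So the omitted terms change the expectation by at most $2nre^{-n'/3}\le r/4$, and $c_1\ge h/(16N\beta)$.

Put $t=r^{-\gamma}$. Using $N\le3n'$, $K\ge kr^{-\gamma}/2$ and $\sqrt h\ge r^{1/4-\gamma/2}/2$, we obtain
\begin{equation}\label{eq:c1}
tKc_1\ge Ar^{\gamma/2}/1536.
\end{equation}
At $u=t/n$ we have $Ku\le n^{-1/2}$. Exactly one planted row is kept with probability at least $Ku/2$, and two or more with probability at most $(Ku)^2\le1/n$. Thus
\begin{equation}\label{eq:slope}
G(t/n)\ge(tKc_1/2-A)/n.
\end{equation}

\paragraph{A weak test.}
Let $J=\lceil8C/\gamma\rceil$, so that $t^{2J}\le n^{-16}$. Let $a_0,\dots,a_J$ be the Lagrange weights for the nodes $j/J$ at the point $1/n$. That is, $q(1/n)=\sum_ja_jq(j/J)$ for every polynomial $q$ of degree at most $J$. The basis polynomials with $j\ge1$ vanish at $0$, so $\sum_{j\ge1}|a_j|\le C_J/n$ for a constant $C_J$. Since $\sum_ja_j=1$, we also have $\sum_j|a_j|\le2$. Define
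\[H(Y)=\Psi_{t/n}(Y)-\sum_{j=0}^Ja_j\Psi_{jt/J}(Y),\qquad\text{so that}\quad\|H\|\le6\sqrt r.\]

Consider the null case. In the Fourier expansion of $\Psi_1$, passing to $\Psi_u$ multiplies each character that involves exactly $i$ rows by $u^i$. Passing to $H$ multiplies it by $t^i\big(n^{-i}-\sum_ja_j(j/J)^i\big)$. This is zero for $i\le J$, and at most $3t^J$ in absolute value otherwise. By Parseval's identity, $\E\|H\|^2\le36rt^{2J}\le36n^{-15}$. Hence $\Pr[\|H\|\ge n^{-2}]\le36n^{-11}$.

In the planted case, $G(0)=0$ and \eqref{eq:cj}--\eqref{eq:slope} give
\[\E\ip Hv\ge\big(tKc_1/2-A-C_JA\big)/n\ge A/n.\]
Since $\|v\|=\sqrt h$, we get $\E\|H\|\ge8\eps/n\ge8n^{-2}$. As $\|H\|\le6\sqrt n$, it follows that $\Pr[\|H\|\ge3n^{-2}]\ge\frac56n^{-5/2}$.

With polynomially many calls to $R$, estimate $H(Y)$ to within $n^{-2}$, with failure probability at most $n^{-11}$. Accept if the estimate has norm at least $2n^{-2}$. This test accepts with probability at most $n^{-9}$ in the null case, and at least $n^{-3}$ in the planted case.

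\paragraph{Amplification.}
We must rule out that the test works only on a rare set of planted inputs. We use Borell's reverse hypercontractive inequality \cite[Theorem 3.2]{MORSS06}, with exponents $1/2$ and $-1$. Let $p\ge0$ be a nonzero function on the uniform Boolean cube, and let $\mathcal Tp$ be its average after resampling each coordinate with probability $1/2$. The inequality states that
\[\E[1/\mathcal Tp]\le(\E\sqrt p)^{-2}.\]

Fix the location of the planted submatrix in $X$. Let $p\in[0,1]$ be the acceptance probability given the entries of $X'$ outside that submatrix. Because of the random permutations, $\E p\ge n^{-3}$ for every location. The acceptance probability given $X$ is $\mathcal Tp$, and $\E[1/\mathcal Tp]\le(\E p)^{-2}\le n^6$. So with probability at least $1-1/n$ over $X$, the test accepts with probability at least $n^{-7}$.

Run the whole test $n^8$ times independently on the same $X$, and accept if any run accepts. The error probability is at most $1/n$ in the null case and $1/n+e^{-n}$ in the planted case. This contradicts Conjecture \ref{conj:bpc}.
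\end{proof}

Two gaps remain. We have not determined the polynomial-time rate in the part of the range $k>\sqrt r$ where $k>\sqrt{nr/d}$, or where the rate exceeds $s\sqrt{r/d}$. Also, the efficient algorithm and the lower bounds have matching dependence on $\eps$, but Theorem \ref{thm:unbounded} loses further powers of $1/\eps$. This is why Theorem \ref{thm:main} is stated for fixed $\eps$.

\end{document}
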